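# SHORT RECURRENCES FOR THE MULTIPRECONDITIONED CONJUGATE GRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bridson and Greif proved that the multipreconditioned conjugate gradient method has a short recurrence when two positive definite preconditioners add up to the coefficient matrix. We give a criterion for any number $k$ of Hermitian preconditioners: the preconditioned matrices and their pairwise products should span a space of dimension at most $2k$. Until breakdown, this implies the short recurrence and optimality over all noncommutative polynomials of the current degree. The criterion is also necessary for the recurrence to hold for all complex right-hand sides, provided that one right-hand side satisfies a rank condition after two iterations. If the preconditioned matrices commute, three steps without breakdown can replace that condition, and real right-hand sides suffice for real data. For commuting matrices whose joint spectrum is not covered by a certain number of hyperplanes, depending only on $k$ and $m$, keeping $m$ blocks of directions is exact for all right-hand sides only if keeping one block is.

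**Key words.** conjugate gradients, multiple preconditioners, short recurrences, Faber–Manteuffel theorem, domain decomposition

**AMS subject classification.** 65F10

## 1. Introduction

The conjugate gradient (CG) method [11] minimizes the error over a growing space while storing only a few vectors. The multipreconditioned method (MPCG) of Bridson and Greif [5] applies $k$ preconditioners at each step and finds their best combination, but in general it must store every search direction. Their Theorem 3.3 gives an exception: the recurrence is short if $A=B+C$ and the preconditioners are the symmetric positive definite (SPD) matrices $B$ and $C$. They also observed, without proof, that it is short for two subdomain solves, and that it is not short for more subdomains or for three ADI preconditioners.

This paper asks exactly when the recurrence is short. Let $T_1,\dots,T_k$ be the preconditioned matrices. The answer is the condition
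$$\dim\operatorname{span}\{T_a,\ T_aT_c:\ 1\le a,c\le k\}\le 2k. \tag{1.1}$$
It is sufficient until breakdown (Theorem 3.1). Our main result is the converse. For general preconditioners it assumes a rank condition and uses complex right-hand sides (Theorem 3.3). For commuting $T_a$ it needs only three steps without breakdown, and it holds over the reals (Theorem 3.5). Under a further assumption on the joint spectrum, it extends to longer recurrences (Theorem 3.8).

The model for such results is the theorem of Faber and Manteuffel [6]; see also [12]. It characterizes the complex matrices that admit optimal short recurrences, apart from those with a minimal polynomial of low degree. It concerns the Krylov spaces of a single matrix, and does not apply to the spaces built by MPCG. Later work on multipreconditioning includes adaptive [13] and nonsymmetric [4] variants. We know of no earlier necessary condition for a short recurrence in MPCG.

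The closest work on sufficiency concerns multipreconditioned GMRES. Greif, Rees, and Szyld [8, 9] noticed that its search space grows only linearly for two-term splittings and for two subdomains. Bakhos et al. [2, Theorem 3.6] proved linear growth for shift-and-invert preconditioners. Theorem 3.1 rests on the same idea of eliminating products. Spaces with few independent products are also studied in algebra; see [1].

Section 2 restates MPCG in terms of errors. Section 3 contains the theorems, section 4 gives applications and counterexamples, and section 5 lists what remains open.

Throughout, arithmetic is exact, $x_0=0$, and $A$ is Hermitian positive definite of order $n$. The inverse preconditioners $H_1,\dots,H_k$ are linearly independent Hermitian matrices, possibly singular or indefinite. Orthogonality and adjoints refer to $\langle u,v\rangle=u^*Av$, so each $T_a=H_aA$ is self-adjoint. Spans are complex unless stated otherwise.

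## 2. Multipreconditioned conjugate gradients (MPCG)

With $r_i=b-Ax_i$, the iteration of [5] is
$$\begin{aligned}
Z_{i+1}&=[H_1r_i|\dots|H_kr_i],\\
P_{i+1}&=Z_{i+1}-\sum_{j=1}^iP_j(P_j^*AP_j)^{-1}P_j^*AZ_{i+1},\\
x_{i+1}&=x_i+P_{i+1}(P_{i+1}^*AP_{i+1})^{-1}P_{i+1}^*r_i .
\end{aligned}$$
We say that $b$ *survives $i$ steps* if $P_1,\dots,P_i$ have full column rank. The truncated method MPCG($m$) keeps the last $m$ terms of the sum. It is *exact* for $b$ if $P_j^*AZ_{i+1}=0$ for $j\le i-m$ whenever $b$ survives $i$ steps. The *short recurrence* is the case $m=1$.

Let $\mathcal L=\operatorname{span}\{T_1,\dots,T_k\}$. Let $\mathcal M_i$ be the span of all products of between one and $i$ elements of $\mathcal L$, and put $\mathcal M=\mathcal M_2$. These spaces are closed under adjoints, and (1.1) reads $\dim\mathcal M\le2k$.

In terms of the errors $e_i=A^{-1}r_i$, the columns of $P_1,\dots,P_i$ span
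$$V_i=\mathcal Le_0+\dots+\mathcal Le_{i-1},$$
and $e_i$ is the vector in $e_0+V_i$ orthogonal to $V_i$. Surviving $i$ steps means $\dim V_i=ik$. Exactness of MPCG($m$) means $e_i\perp\mathcal LV_{i-m}$, and its first instance is
$$P_1^*AZ_{m+2}=0\iff e_{m+1}\perp\mathcal Me_0. \tag{2.1}$$

The right-hand sides that survive $i$ steps form the complement of a real algebraic set. On that complement, $e_i$ is a rational function of the real and imaginary parts of $b$. Hence an orthogonality relation that holds on a nonempty open set holds wherever it is defined, and one that fails once fails almost everywhere. For real data the same is true within $\mathbb R^n$.

## 3. The recurrence relation

### 3.1. A sufficient condition

**THEOREM 3.1.** *Suppose $\dim\mathcal M\le2k$. If $b$ survives $i$ steps, then $V_i=\mathcal M_ie_0$ and*
$$P_{i+1}=Z_{i+1}-P_i(P_i^*AP_i)^{-1}P_i^*AZ_{i+1}.$$

*Proof.* The case $i=1$ is immediate, so let $i\ge2$. Write $e_1=(I-G)e_0$ with $G\in\mathcal L$. Since $V_2=(\mathcal L+\mathcal LG)e_0$ has dimension $2k$, we have $\mathcal M=\mathcal L+\mathcal LG$. Induction using $\mathcal M_{j+1}=\mathcal L+\mathcal L\mathcal M_j$ gives
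$$\mathcal M_i=\mathcal L+\mathcal LG+\dots+\mathcal LG^{i-1}.$$
Thus $\dim\mathcal M_i\le ik$. As $V_i\subseteq\mathcal M_ie_0$ and $\dim V_i=ik$, these two spaces are equal. Finally, $\mathcal LV_{i-1}\subseteq\mathcal M_ie_0=V_i$, which is orthogonal to $e_i$. ∎

In particular, $x_i$ minimizes the energy norm of the error over all of $\mathcal M_ie_0$.

If $A=B+C$, with $B$ and $C$ as preconditioners, then $T_1^{-1}+T_2^{-1}=I$. Hence $T_1T_2=T_2T_1=T_1+T_2$ and $\dim\mathcal M\le4$. This recovers [5, Theorem 3.3].

### 3.2. The converse

A converse must exclude premature termination. For example, if $n=2k$, two steps without breakdown solve the system, whatever the dimension of $\mathcal M$. We call $b$ *regular* if it survives two steps and
$$\dim(V_2+\mathcal Me_2)\ge4k. \tag{3.1}$$
Equivalently, $[Z_1|Z_2|Z_3|T_1Z_3|\dots|T_kZ_3]$ has rank at least $4k$.

Under (1.1), every $b$ that survives four steps is regular. Indeed, $e_3\in e_2+\mathcal Le_2+V_2$ and $\mathcal LV_2\subseteq V_3$, so $V_4\subseteq V_2+\mathcal Me_2$. This applies to $H_a=A^{a-1}$ and a generic $b$ when $A$ has at least $4k$ distinct eigenvalues. Regularity is an open algebraic condition, so it holds for almost all data with $n\ge4k$.

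The first two errors have the form $z=(I-G)v$ and $w=(I-J-KG)v$, where $v=e_0$ and $G,J,K\in\mathcal L$. The difficulty is that $G$, $J$, and $K$ depend on $v$. We remove this dependence by passing to a two-sided iteration, as in BiCG and its multipreconditioned form [4].

**LEMMA 3.2.** *Suppose that $b$ is regular and that $P_1^*AZ_3=0$ for all complex right-hand sides near $b$. Then, for all $v\in\mathbb C^n$ and all $G,J,K\in\mathcal L$,*
$$\dim\bigl(\mathcal L(I-G)v+\mathcal M(I-J-KG)v\bigr)\le3k. \tag{3.2}$$

*Proof.* Let $e=A^{-1}b$. For $u$ and $v$ near $e$, determine first $G$ and then $J,K$ by
$$\begin{aligned}
z(u,v)&=(I-G)v\ \perp\ \mathcal Lu,\\
w(u,v)&=(I-J-KG)v\ \perp\ \mathcal Lu+\mathcal Lz(v,u).
\end{aligned}$$
For $u=v$ these are the first two MPCG steps with initial error $v$. Both linear systems are nonsingular at $u=v=e$, because $b$ survives two steps. Their solutions are therefore holomorphic functions of $(\bar u,v)$ near that point. Note here that the complex conjugate of $z(v,u)$ is holomorphic in $(\bar u,v)$.

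For $R\in\mathcal M$, the function $\langle Ru,w(u,v)\rangle$ is holomorphic in $(\bar u,v)$. It vanishes for $u=v$ by (2.1), and so it vanishes identically. Taking adjoints, we obtain
$$u\perp\mathcal Lz+\mathcal Mw, \tag{3.3}$$
where $z=z(u,v)$ and $w=w(u,v)$.

Fix $v$, and let $\Delta$ be the derivative of the map $\bar u\mapsto(G,J,K)\in\mathcal L^3$. If $\Delta\bar h=0$, then $z$ and $w$ are stationary when $u$ moves in the direction $h$. Differentiating (3.3) then gives $h\perp\mathcal Lz+\mathcal Mw$. Consequently,
$$\dim(\mathcal Lz+\mathcal Mw)\le\operatorname{rank}\Delta\le3k. \tag{3.4}$$

At $u=v=e$, the left side is at least $3k$ by (3.1), so $\Delta$ is onto. Hence $(\bar u,v)\mapsto(v,G,J,K)$ is a submersion at that point, and its image contains an open subset of $\mathbb C^n\times\mathcal L^3$. By (3.4), inequality (3.2) holds on this subset. The inequality says that certain minors, which are polynomials in $(v,G,J,K)$, vanish. It therefore holds everywhere. ∎

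We now prove the main theorem.

**THEOREM 3.3.** *Suppose that some right-hand side is regular. Then the following are equivalent.*

(i) *The short recurrence holds for every $b\in\mathbb C^n$.*

(ii) *$P_1^*AZ_3=0$ on a nonempty open subset of $\mathbb C^n$ whose members survive two steps.*

(iii) *$\dim\mathcal M=2k$.*

*Proof.* Theorem 3.1 shows that (iii) implies (i), and (i) implies (ii). Assume (ii). By the last paragraph of section 2, Lemma 3.2 applies.

Put $z=(I-G)v$ and $w=(I-J-KG)v$. Replacing $(G,K)$ by $(tG,K/t)$ leaves $w$ unchanged. Letting $t\to0$ in (3.2), we see that both spaces
$$U=\mathcal Lv+\mathcal Mw,\qquad U'=\mathcal Lz+\mathcal Mw$$
have dimension at most $3k$. For $(v,G,J,K)$ near the values produced by a regular right-hand side, (3.1) gives $\dim(U+U')\ge4k$. Hence
$$\dim\mathcal Mw\le\dim(U\cap U')\le2k.$$
This is again a polynomial condition, so it holds for all parameters. Taking $J=K=0$ gives
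$$\dim\mathcal Mv\le2k\quad\text{for every }v\in\mathbb C^n. \tag{3.5}$$

We next use a standard argument for spaces of matrices of bounded rank; compare [7]. Suppose that $\dim\mathcal Mv=2k$ and that $Rv=0$ for some $R\in\mathcal M$. Choose $R_1,\dots,R_{2k}\in\mathcal M$ such that the $R_av$ are independent. For any $v'$ and $t\ne0$, the vectors $R_a(v+tv')$ and $Rv'=t^{-1}R(v+tv')$ are dependent by (3.5). Letting $t\to0$ shows that the range of $R$ lies in $\mathcal Mv$.

Now take a regular right-hand side. Since $V_2\subseteq\mathcal Me_0$, (3.1) and (3.5) show that $\mathcal Me_0$ and $\mathcal Me_2$ both have dimension $2k$ and intersect trivially. Suppose $R\in\mathcal M$ and $Re_0=0$. The range of $R$ lies in $\mathcal Me_0$, so $Re_2\in\mathcal Me_0\cap\mathcal Me_2=\{0\}$. Then the range also lies in $\mathcal Me_2$, and $R=0$. Thus $\dim\mathcal M=\dim\mathcal Me_0=2k$. ∎

Section 4.4 shows that $\mathbb C^n$ cannot in general be replaced by $\mathbb R^n$, even for SPD preconditioners.

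### 3.3. Commuting preconditioned matrices

Suppose that the $T_a$ commute, and let $X\subset\mathbb R^k$ be the set of their nonzero joint eigenvalues. We identify $f(T_1,\dots,T_k)$ with the function $f$ on $X$. In this setting we take $\mathcal L$ and $\mathcal M$ to be real spaces, which does not change their dimensions. They consist of the linear forms and of the polynomials of degree at most two without constant term, respectively.

Let $\omega_\xi$ be the squared norm of the component of $e_0$ in the joint eigenspace of $\xi\in X$, and put
$$(f,g)_\omega=\sum_{\xi\in X}\omega_\xi f(\xi)g(\xi).$$
Then $e_i=q_i(T_1,\dots,T_k)e_0$. Here $q_0=1$, and $q_i$ is the element of $1+\sum_{j<i}\mathcal Lq_j$ that is $\omega$-orthogonal to $\sum_{j<i}\mathcal Lq_j$. Every weight $\omega\ge0$ comes from some $b$, which can be chosen real if the data are real.

We begin with a lemma on weighted least squares.

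**LEMMA 3.4.** *Let $\mathcal F$ be a space of real functions on a finite set. For a positive weight $\omega$, let $p_\omega\in1+\mathcal F$ be $\omega$-orthogonal to $\mathcal F$. Let $\chi$ be the indicator of the set $E$ on which every $p_\omega$ vanishes. Then $\chi\in\mathcal F$ and $\chi\mathcal F\subseteq\mathcal F$. At almost every $\omega$, the partial derivatives of $\omega\mapsto p_\omega$ span $(1-\chi)\mathcal F$.*

*Proof.* Since $p_\omega$ is rational in $\omega$, its zero set is exactly $E$ for almost every $\omega$. Fix such a weight, and define $\kappa_\xi\in\mathcal F$ by $(f,\kappa_\xi)_\omega=f(\xi)$ for $f\in\mathcal F$. Then
$$\kappa_\xi(\eta)=\kappa_\eta(\xi),\qquad f=\sum_\xi\omega_\xi f(\xi)\kappa_\xi,\qquad \frac{\partial p_\omega}{\partial\omega_\xi}=-p_\omega(\xi)\kappa_\xi .$$
The last formula shows that $\kappa_\xi$ vanishes on $E$ when $\xi\notin E$. By symmetry, $\kappa_\xi$ vanishes off $E$ when $\xi\in E$. Therefore
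$$(1-\chi)f=\sum_{\xi\notin E}\omega_\xi f(\xi)\kappa_\xi\qquad(f\in\mathcal F).$$
This proves the assertion about derivatives and the inclusion $\chi\mathcal F\subseteq\mathcal F$. Finally, $\chi=\chi(1-p_\omega)\in\mathcal F$. ∎

**THEOREM 3.5.** *Suppose that the $T_a$ commute and that some right-hand side survives three steps. Then statements* (i)–(iii) *of Theorem 3.3 are equivalent. For real data, $\mathbb C^n$ may be replaced by $\mathbb R^n$ in* (i) *and* (ii).

*Proof.* We need only show that (ii) implies (iii). Fix a positive weight $\omega^0$ that survives three steps. Write $\ell=q_1$ and $q=q_2$ for this weight, and put $\mathcal N=\mathcal L+\mathcal L\ell$. Survival means that
$$S\ell\notin\mathcal L\quad\text{and}\quad Sq\notin\mathcal N\qquad\text{for }0\ne S\in\mathcal L. \tag{3.6}$$
In particular, $\dim\mathcal N=2k$.

Let $p_\omega\in1+\mathcal M$ be $\omega$-orthogonal to $\mathcal M$. By (ii) and (2.1), $q_2=p_\omega$ for weights near $\omega^0$. For these weights, the $2k+1$ functions
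$$\xi_1,\dots,\xi_k,\qquad \xi_1q_1,\dots,\xi_kq_1,\qquad p_\omega-1 \tag{3.7}$$
are linearly dependent. We first prove that $p_\omega\in1+\mathcal N$ for *every* positive $\omega$, with $\mathcal N$ fixed.

Call $\Gamma\subseteq X$ unisolvent if restriction from $\mathcal M$ to $\mathbb R^\Gamma$ is bijective. For such a set, let $p_\Gamma\in1+\mathcal M$ vanish on $\Gamma$. The functions $q_1$ and $p_\omega$ are rational in $\omega$, and they are continuous wherever $\omega\ge0$ is positive on $\Gamma$. So (3.7) remains dependent for weights with support $\Gamma$. For all these weights, $p_\omega=p_\Gamma$.

Apply Lemma 3.4 to $\mathcal L|_\Gamma$. Its indicator is the restriction of some $S\in\mathcal L$, and every element of $S\mathcal L$ agrees on $\Gamma$ with an element of $\mathcal L$. Unisolvence gives $S\mathcal L\subseteq\mathcal L$ on $X$. Hence $S\ell\in\mathcal L$, and $S=0$ by (3.6). By the lemma, $q_1$ therefore fills an open subset of $1+\mathcal L$ as $\omega$ ranges over the weights with support $\Gamma$.

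It follows that (3.7), with $p_\Gamma$ in place of $p_\omega$, is dependent for every $q_1\in1+\mathcal L$. Taking $q_1=\ell$ gives $p_\Gamma\in1+\mathcal N$. A weighted least squares solution of full column rank is a convex combination of the solutions of its nonsingular square subsystems; see [3]. Thus $p_\omega$ is a convex combination of the $p_\Gamma$, and $p_\omega\in1+\mathcal N$ as claimed.

Now apply Lemma 3.4 to $\mathcal M$ on $X$, obtaining $E$ and $\chi$. The derivatives of $p_\omega$ lie in $\mathcal N$, so
$$(1-\chi)\mathcal M\subseteq\mathcal N. \tag{3.8}$$
It remains to show that $\chi=0$. Since $q=p_{\omega^0}$ vanishes on $E$,
$$\chi=(1-q)-(1-\chi)(1-q)\in\mathcal N.$$
Write $\chi=S+S'\ell$ and $q=\ell+S_1+S_2\ell$, with $S,S',S_1,S_2\in\mathcal L$. Off $E$ we have $S'\ell=-S$, while on $E$ we have $q=0$. Hence
$$S'q=(1-\chi)(-S+S'S_1-SS_2),$$
which lies in $\mathcal N$ by (3.8). By (3.6), $S'=0$. Then $Sq=\chi q=0$, so $S=0$ as well. Thus $\chi=0$ and $\mathcal M=\mathcal N$. ∎

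### 3.4. Two preconditioners

For two real preconditioners, the criterion can be solved explicitly.

**PROPOSITION 3.6.** *Let $k=2$, let the data be real, and suppose that some real combination of $H_1$ and $H_2$ is SPD. Then $\dim\mathcal M\le4$ if and only if at least one of the following holds.*

(a) *$T_1$ and $T_2$ commute, and their joint eigenvalues lie on a possibly degenerate conic through the origin.*

(b) *$\mathcal L$ is spanned by two orthogonal projectors.*

*Proof.* For commuting matrices, $\dim\mathcal M\le4$ says that $\xi_1,\xi_2,\xi_1^2,\xi_1\xi_2,\xi_2^2$ are dependent on $X$, which is (a). In case (b), the two projectors and their two products span $\mathcal M$.

Suppose now that $T_1T_2\ne T_2T_1$ and $\dim\mathcal M\le4$. The commutator is skew-adjoint, so the real self-adjoint matrices in $\mathcal M$ form a space of dimension at most three. Thus $S^2\equiv\beta(S)Q$ modulo $\mathcal L$ for all $S\in\mathcal L$, where $Q$ is fixed and $\beta$ is a quadratic form with real coefficients.

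If $S\ne0$ and $\beta(S)=0$, then $S^2\in\mathcal L$ commutes with $S$. Since $\mathcal L$ is not commutative, $S^2=cS$ for a scalar $c$. A real zero of $\beta$ is therefore a multiple of an orthogonal projector, and two independent real zeros give (b). Two cases remain. Let $G\in\mathcal L$ be real and positive definite.

If $\beta$ is definite, it has a complex zero $S$, which can be scaled to have real part $G$. Then $S$ is invertible, so $S=cI$ and $\mathcal L$ is commutative, a contradiction.

If $\beta$ has rank one, its radical contains a projector $\Pi\ne0,I$, and
$$\Pi G+G\Pi=aG+c\Pi$$
for some scalars $a,c$. Multiplying on both sides by $I-\Pi$ gives $a=0$. It follows that $\Pi G(I-\Pi)=0$. So the basis $G,\Pi$ commutes, again a contradiction. ∎

The splitting $A=B+C$ corresponds to the hyperbola $\xi_1\xi_2=\xi_1+\xi_2$. The polynomial preconditioners of [5, Proposition 3.1] correspond to the parabola $\xi_2=\xi_1^2$.

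### 3.5. Truncated MPCG

We return to the commuting setting of section 3.3 and ask whether a longer recurrence can be exact when (1.1) fails.

Let $\Gamma_1,\dots,\Gamma_s\subseteq X$ be bases of $\mathbb R^k$, and let $\ell_j\in1+\mathcal L$ vanish on $\Gamma_j$. Call the sequence *triangular* if $\ell_j$ has no zero in $\Gamma_i$ for $i>j$. If $X$ is not covered by $s$ affine hyperplanes, such a sequence can be chosen one basis at a time.

Put $\pi_0=1$ and $\pi_j=\ell_1\cdots\ell_j$. The matrix of values of the polynomials $\xi_a\pi_j$, $j<s$, on $\Gamma_1\cup\dots\cup\Gamma_s$ is block triangular and nonsingular. Every function $R$ therefore has a unique interpolant $\mathcal IR\in\sum_{j<s}\mathcal L\pi_j$ at these points.

**LEMMA 3.7.** *If $\Gamma_1,\dots,\Gamma_s$ is triangular, some right-hand side survives $s$ steps. If also $s\ge2$ and MPCG($s-1$) is exact for all right-hand sides, then*
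$$R(\eta)=\mathcal IR(\eta)\quad\text{for all }R\in\mathcal M\text{ and all }\eta\in X\text{ with }\pi_s(\eta)\ne0. \tag{3.9}$$
*For real data, only real right-hand sides are needed.*

*Proof.* Give weight $\varepsilon^j$ to the points of $\Gamma_j$. For the second assertion, also give weight $\varepsilon^{s+1}$ to $\eta$. All other weights are zero. We show by induction on $j\le s$ that $j$ steps are survived for small $\varepsilon$, and that $q_j\to\pi_j$ as $\varepsilon\to0$.

By the induction hypothesis, the values of the $\xi_aq_i$, $i<j$, on $\Gamma_1\cup\dots\cup\Gamma_j$ tend to a nonsingular matrix. This gives survival. It also shows that the element $p\in1+\sum_{i<j}\mathcal Lq_i$ vanishing at these points tends to $\pi_j$. By minimality,
$$(q_j,q_j)_\omega\le(p,p)_\omega=O(\varepsilon^{j+1}).$$
Hence $q_j=O(\varepsilon^{1/2})$ at the same points, and $q_j-p\to0$.

Let $R_\varepsilon\in\sum_{i<s}\mathcal Lq_i$ interpolate $R$ on $\Gamma_1\cup\dots\cup\Gamma_s$. By (2.1),
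$$0=(q_s,R-R_\varepsilon)_\omega=\varepsilon^{s+1}q_s(\eta)\,(R-R_\varepsilon)(\eta).$$
Since $q_s(\eta)\to\pi_s(\eta)\ne0$ and $R_\varepsilon\to\mathcal IR$, we obtain (3.9). ∎

**THEOREM 3.8.** *For all $k,m\ge1$ there is an integer $N(k,m)$ with the following property. Suppose that the $T_a$ commute and that $X$ is not covered by $N(k,m)$ affine hyperplanes. Then MPCG($m$) is exact for all right-hand sides if and only if $\dim\mathcal M=2k$. In that case MPCG(1) is exact as well. For real data, only real right-hand sides are needed.*

*Proof.* We take $N\ge2$, so that some right-hand side survives two steps and $\dim\mathcal M\ge2k$. Sufficiency is Theorem 3.1.

Put $s=m+1$, and suppose that no $N$ works for necessity. Then for every $N$ there is a set $X\subset\mathbb R^k$ such that (3.9) holds for all triangular sequences of length $s$, $\dim\mathcal M|_X>2k$, and $N$ hyperplanes do not cover $X$. These are first-order statements about a field and a set of $k$-tuples. By the compactness theorem of first-order logic, there are a field $F$ of characteristic zero and a set $X\subset F^k$ that has the first two properties and is not covered by finitely many hyperplanes. From now on, $\mathcal L$ and $\mathcal M$ denote spaces of polynomials.

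Take the Zariski closure of $X$ over the algebraic closure of $F$. It has an irreducible component $W$ that lies in no hyperplane, and $X\cap W$ is dense in $W$. Consider the finitely many prime divisors $\mathfrak p$ at infinity on the normalization of the projective closure of $W$. Every nonzero linear form is nonconstant on $W$, so it has a pole along one of them. Let $\delta_{\mathfrak p}>0$ be the largest pole order of a linear form along $\mathfrak p$. A general $\ell\in1+\mathcal L$ has pole order $\delta_{\mathfrak p}$ along every $\mathfrak p$.

Fix any $\eta\in X$. In characteristic zero, a general hyperplane section of an irreducible nondegenerate variety of positive dimension spans the hyperplane [10, Proposition 18.10]. Consider the bases $\Gamma\in W^k$ whose function $\ell$ has all the maximal pole orders and satisfies $\ell(\eta)\ne0$. By the result just cited, they form a nonempty open subset of $W^k$. By density, we can choose a triangular sequence of $s$ such bases in $X\cap W$.

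For $R\in\mathcal M$, property (3.9) and density give
$$R=\sum_{j<s}S_j\pi_j\quad\text{on }W,\qquad S_j\in\mathcal L.$$
Suppose that the last nonzero $S_j$ has index $j\ge2$, and choose $\mathfrak p$ along which $S_j$ has a pole. Then $S_j\pi_j$ has pole order greater than $j\delta_{\mathfrak p}$. However, $R$ and all earlier terms have pole order at most $j\delta_{\mathfrak p}$. This is impossible, so $\dim\mathcal M|_W\le2k$.

If $R\in\mathcal M$ vanishes on $W$, then $\mathcal IR=0$, and (3.9) gives $R(\eta)=0$. Since $\eta\in X$ was arbitrary, $\dim\mathcal M|_X\le2k$, a contradiction. ∎

The proof gives no explicit value of $N(k,m)$.

## 4. Examples

### 4.1. Splittings and ADI

Let $H_a=(A+\tau_aD)^{-1}$, where $D$ is Hermitian and the $\tau_a$ are distinct real numbers. As in [2], the resolvent identity
$$(\tau_a-\tau_c)T_aT_c=\tau_aT_a-\tau_cT_c$$
shows that the $T_a$ and their squares span $\mathcal M$. So the recurrence is short for any number of such preconditioners. The choice $D=B-C$ and $\tau=\pm1$ gives the splitting of [5].

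Next let $A=A_1+\dots+A_k$ be the Kronecker sum of $k\ge3$ real SPD matrices, each with $\nu$ distinct eigenvalues, and take $H_a=A_a^{-1}$. The joint eigenvalues are $\xi_a=\sigma/\lambda_a$, where $\sigma=\sum_a\lambda_a$ and $\lambda$ runs over a grid of $\nu^k$ points.

A relation $\sum_{a\le c}\gamma_{ac}\xi_a\xi_c=\gamma\xi_1$ can be written as
$$\sigma\sum_{a\le c}\frac{\gamma_{ac}}{\lambda_a\lambda_c}=\frac{\gamma}{\lambda_1}.$$
After clearing denominators it has degree at most three in each variable, so it holds identically if $\nu\ge4$. Setting $\sigma=0$ gives $\gamma=0$, and then all $\gamma_{ac}$ vanish. Hence
$$\dim\mathcal M\ge k(k+1)/2+1>2k.$$

The equation of a hyperplane in $\xi$ becomes a nonzero polynomial of degree $k$ in $\lambda$. By the Schwartz–Zippel lemma, it holds at no more than $k\nu^{k-1}$ grid points. Thus $N$ hyperplanes cannot cover $X$ if $\nu>kN$.

By Lemma 3.7 and Theorem 3.5, *the short recurrence fails for almost every real $b$ when $\nu>3k$*. For the three-dimensional Poisson problem, this proves the failure observed in [5, section 4.1.2] on all grids with at least ten points per side. By Theorem 3.8, no fixed truncation is exact for all $b$ on sufficiently fine grids.

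### 4.2. Domain decomposition

Exact subdomain solves have $H_a=R_a^*(R_aAR_a^*)^{-1}R_a$, where $R_a$ restricts to the $a$th subdomain. The $T_a$ are orthogonal projectors. For two subdomains, with or without overlap, $\mathcal M$ is spanned by $T_1,T_2,T_1T_2,T_2T_1$. Theorem 3.1 therefore proves the short recurrence observed in [5, section 4.2].

For $k$ disjoint subdomains, $T_aT_cA^{-1}=H_aAH_c$ is supported in the $(a,c)$ block. For $a\ne c$, it is nonzero exactly when the two subdomains are coupled. If the coupling graph is connected, then
$$\dim\mathcal M\ge k+2(k-1),$$
which exceeds $2k$ for $k\ge3$. Provided that a regular right-hand side exists, the short recurrence then fails for almost every complex $b$.

### 4.3. A family for which MPCG(2) is exact but MPCG(1) is not

Let $k=3$. Let $X$ consist of at least three points $(0,t,t)$ and at least six points $(1,t,1/t)$, with $t>0$. Define $\mathcal G_j$ to be the space of functions that are

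- polynomials in $t$ of degree at most $j$, without constant term, on the first set;
- Laurent polynomials in $t$ with exponents in $[-j,j]$ on the second set.

Then $\dim\mathcal G_j\le3j+1$ and $\mathcal L\mathcal G_{j-1}\subseteq\mathcal G_j$. Also $V_j\subseteq\mathcal G_j$, where we view $V_j$ as a space of functions on the support of $\omega$.

Since $\xi_1q_{j-1}\in\mathcal G_{j-1}$,
$$V_j\subseteq\mathcal G_{j-1}+\operatorname{span}\{\xi_2q_{j-1},\xi_3q_{j-1}\}.$$
The right side has dimension at most $3j$, so equality holds if $j$ steps are survived. Then $\mathcal LV_{j-2}\subseteq\mathcal G_{j-1}\subseteq V_j$, and MPCG(2) is exact.

On the other hand, $\mathcal M=\mathcal G_2$ has dimension seven. Disjoint triples, each with one point from the first set and two from the second, form a triangular sequence. By Lemma 3.7 and Theorem 3.5, MPCG(1) is not exact for almost every $b$. Thus the hyperplane assumption in Theorem 3.8 cannot be dropped.

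### 4.4. Real and complex right-hand sides

Let $\mathbb H$ denote the quaternions, and take $A=I$ on the real space $\mathbb R^4\oplus\mathbb H^d$, with $d\ge4$ even. Let $S$ be a diagonal matrix of order four with distinct entries greater than one. Let $Y$ be a real skew-symmetric matrix of order $d$ with distinct eigenvalues. Let $\mathcal L$ be spanned by the real symmetric matrices
$$T_0=S\oplus I,\qquad 0\oplus\theta Y\quad(\theta\in\mathbb H\text{ purely imaginary}).$$
Then $k=4$, and $\mathcal L$ has an SPD basis because $T_0$ is SPD. The space $\mathcal M$ is spanned by $\mathcal L$, $T_0^2$, and $0\oplus\mathbb HY^2$, so $\dim\mathcal M=9$. We show that the recurrence is nevertheless short for every real $b=g\oplus f$.

Put $\mathcal K_j=\sum_{l=1}^j\mathbb HY^lf$, and let $f_j$ be the projection of $f$ onto $\mathcal K_j^\perp$. For almost every $f$, the vectors $f_0,\dots,f_d=0$ are distinct. Indeed, $f_{j+1}\ne f_j$ is a generic condition, and it holds when $f$ is a sum of $j+1$ complex eigenvectors with different eigenvalues. It suffices to treat such generic $f$. Then $Yf_0,\dots,Yf_{j-1}$ form an $\mathbb H$-basis of $\mathcal K_j$.

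Use the form $(u,v)=\sum_au_a\bar v_a$. Since $Y$ is skew-symmetric, $(Yf_l,f_j)=0$ for $l\ne j$, and $\gamma_l=(Yf_l,f_l)$ is purely imaginary. Moreover, $\gamma_l\ne0$ because $f_{l+1}\ne f_l$. Writing $f-f_j=\sum_{l<j}c_lYf_l$ and pairing with $f_l$ gives
$$c_l\gamma_l=|f_l|^2-|f_j|^2.$$
So each $c_l$ is purely imaginary. Thus $f_j\in f+U_j$, where $U_j=\sum_{l<j}(\operatorname{Im}\mathbb H)Yf_l\subseteq\mathcal K_j$.

As long as $j$ steps are survived, induction now gives
$$\begin{aligned}
V_j&=\{\phi(S)g\oplus(\phi(1)f+u):\ \phi(0)=0,\ \deg\phi\le j,\ u\in U_j\},\\
e_j&=\psi_j(S)g\oplus\psi_j(1)f_j,
\end{aligned}$$
with real polynomials $\phi$ and $\psi_j$, where $\psi_j(0)=1$ and $\deg\psi_j\le j$. In the first line, inclusion follows from the formulas for the earlier errors, and equality follows by counting dimensions. The second line follows by minimizing over $u$. Since $\mathcal LV_{j-1}\subseteq V_j+(0\oplus\mathcal K_j)$, we have $e_j\perp\mathcal LV_{j-1}$. This is the short recurrence.

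Finally, suppose that $g$ has no zero entry. For $j\le2$, $\psi_j$ is the CG residual polynomial of a positive measure on $\{1\}\cup\operatorname{spec}S$. It therefore has degree $j$, and $\psi_j(1)\ne0$. So two steps are survived. The space $V_2+\mathcal Me_2$ contains the vectors $T_0e_0,T_0e_1,T_0e_2,T_0^2e_2$, whose first components are independent. It also contains the 13-dimensional space $0\oplus(U_3+\mathbb HY^2f_2)$. Hence $b$ is regular.

By Theorem 3.3, the short recurrence fails for almost every complex right-hand side, although it holds for every real one.

## 5. Conclusions

The splitting of Bridson and Greif, two subdomain solves, and shifted preconditioners all give short recurrences because they satisfy (1.1). Under the assumptions of Theorem 3.3 or Theorem 3.5, there are no other cases. For a real pair with an SPD combination, the criterion reduces to a conic or a pair of projectors.

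Three questions remain open. We do not know whether the absence of breakdown can replace regularity for noncommuting matrices. We have not classified the noncommuting families whose recurrence is short for real right-hand sides only. It would also be useful to have an explicit bound for $N(k,m)$, and a description of the exact longer recurrences outside the scope of Theorem 3.8.
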